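# Steiner Tree Packing in General Grid Graphs: The Capacity Gap between the One-Layer and the Two-Layer Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Manhattan routing of Steiner trees has two standard LP relaxations: the partitioning formulation on one layer and the multicommodity flow formulation on two aligned layers. Hoàng and Koch proved that the second is strictly stronger. We determine how much stronger it is for general routing, i.e., on arbitrary subgraphs of the planar grid. Vias are free, and each terminal is reserved for its net in a prescribed layer. Every solution of the partitioning relaxation yields a fractional packing of two-layer Steiner trees that has at most twice its length and uses each node at most three times. The constant 3 is best possible, even for the flow relaxation. For nets with at most $k$ terminals the best constant is $3-\Theta(1/k)$, and for two-terminal nets it is $3/2$. On routable unit weight instances, the ratio of the two LP bounds is unbounded if the flow relaxation is given any capacity $1\le C<3$, and it has supremum 2 if $C\ge3$. At the original capacity 1, the worst-case ratio is linear in the number of nodes.

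## 1 Introduction

We study the following version of the Steiner tree packing problem (STPP):

> *Given a finite connected subgraph $G=(V,E)$ of the planar square grid, weights $c\ge0$ on its edges, and disjoint sets $T_1,\dots,T_N\subseteq V$ of at least two terminals each, called* nets*, connect every net by a tree so that the trees do not conflict and their total weight is minimum.*

Holes and interior terminals are allowed, which is known as *general routing*. Two notions of conflict are relevant here:

**Manhattan one-layer model:** The trees are edge disjoint in $G$. Two of them may cross at a node, but they may not both bend there.

**Node disjoint two-aligned-layer model:** Horizontal edges lie in one layer and vertical edges in another. The two copies of a node are joined by a *via*, and the trees have to be node disjoint.

Grötschel, Martin, and Weismantel [8, 9] treat the first model by an undirected partitioning formulation. Hoàng and Koch [10] treat the second by a multicommodity flow formulation based on [14]. Their Theorem 1 says that the flow relaxation, with one additional class of inequalities, projects into the partitioning relaxation. Their Corollary 1 says that it is strictly stronger. Strictness is inherited there from the case of a single net, see also [3]. In that case the two bounds differ by a factor of less than 2 [6].

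The single-net case has been studied further since. [1, 13] bound the integrality gap of the directed relaxation away from 2, and [5] gives a stronger extended formulation. Planarity is known to help with node weights [4] and node capacities [11]. None of these results concerns the Manhattan inequalities, and we know of no quantitative version of the comparison in [10].

We extend that comparison to a tight two-sided one. The flow relaxation can reject a feasible instance of the partitioning relaxation even after all its capacities have been raised to $3-\varepsilon$. At capacity 3 this is no longer possible, and it remains impossible however the individual nets are modeled. For the relaxations as they stand in [10], the separation grows from a factor below 2 to the largest possible order, $\Theta(|V|)$.

An upper bound of 4 on the capacity follows directly by applying [6] in $G$. To reach 3 we show, using planarity, that a fractional Steiner tree stays connected on two layers when its vias have small capacities.

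## 2 Integer programming models

We state only the LP relaxations. Directions are denoted by $d\in\{1,2\}$, for horizontal and vertical, and $\bar d$ is the direction other than $d$. The two-layer graph $\hat G$ has nodes $v_1,v_2$ and a via $v_1v_2$ for each $v\in V$. An edge $vw\in E$ of direction $d$ is identified with the edge $v_dw_d$ of $\hat G$. Vias have weight zero, since the one-layer model does not count them.

Each terminal $t$ has a prescribed layer $d$ and is identified with $t_d$. It is attached by a *connector* if it has degree one in $G$ and $d$ is the direction of its edge. An instance is *routable* if $\hat G$ contains node disjoint Steiner trees for all nets.

A node set $W$ *separates* $T$ if $T\cap W\ne\emptyset\ne T\setminus W$. We write $\delta(W)$ for the set of edges with exactly one end in $W$, and $x(F)=\sum_{e\in F}x_e$.

### 2.1 Undirected partitioning formulation

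For $x\in\mathbb R_+^E$, let $a_d(v)\ge b_d(v)$ be the values of $x$ on the two edges of direction $d$ at $v$. A missing edge has value zero. A superscript $n$ refers to the vector $x^n$ of net $n$. The relaxation $\mathrm P$ minimizes $\sum_n\sum_e c_ex^n_e$ over $x\ge0$ subject to

$$x^n(\delta(W))\ge1\qquad\text{for all } n \text{ and all } W \text{ separating } T_n,\tag{1}$$

$$\sum_n a^n_d(v)\le1\qquad\text{for all } v\in V,\ d\in\{1,2\},\tag{2}$$

$$a^m_d(t)=0\qquad\text{for all } t\in T_n \text{ of layer } d,\ m\ne n.\tag{3}$$

The Manhattan inequalities of [9, 10] read $\sum_{n\in N_1}x^n_e+\sum_{n\in N_2}x^n_f\le1$, where $e,f$ are consecutive edges of the same direction and $N_1,N_2$ partition the nets. Maximizing over the partition shows that (2) is equivalent to these inequalities together with the edge capacities $\sum_nx^n_e\le1$.

Condition (3) is the usual variable fixing at terminals, cf. [10, Section 3.1]. For connectors it follows from (1) and (2). All our lower bound instances use connectors.

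### 2.2 Multicommodity flow formulation

Choose roots $r_n\in T_n$ and let $R$ be the set of roots. Replace each edge of $\hat G$ by two opposite arcs, and let $\delta^-_j$ be the set of arcs entering $j$. For a capacity $C\ge1$, the relaxation $\mathrm F(C)$ has the constraints

$$y^t \text{ is a flow of value 1 from } r_n \text{ to } t\qquad\text{for all } n,\ t\in T_n\setminus R,\tag{4}$$

$$0\le y^t_{ij}\le\bar x^n_{ij}\le1\qquad\text{for all arcs } (i,j),\text{ all } n,\ t\in T_n\setminus R,\tag{5}$$

$$\sum_n(\bar x^n_{ij}+\bar x^n_{ji})\le C\qquad\text{for all arcs } (i,j),\tag{6}$$

$$\sum_n\bar x^n(\delta^-_j)\le\begin{cases}0&\text{if } j\in R\\ C&\text{otherwise}\end{cases}\qquad\text{for all nodes } j \text{ of } \hat G.\tag{7}$$

For $e=ij\in E$ put $\pi(\bar x)^n_e=\bar x^n_{ij}+\bar x^n_{ji}$. The objective is to minimize $\sum_n\sum_ec_e\pi(\bar x)^n_e$. The flow relaxation of [10] is $\mathrm F(1)$. The additional inequalities assumed in Theorem 1 of [10] are

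$$\bar x^n_{jl}+\bar x^n_{lj}\le\bar x^n(\delta^-_j)\qquad\text{for all } n \text{ and all arcs } (j,l) \text{ with } j\notin R.\tag{8}$$

A solution is *reduced* if each $y^t$ has acyclic support and $\bar x^n=\max_{t\in T_n\setminus R}y^t$ componentwise. Any solution can be reduced by cancelling cycles and then decreasing $\bar x$.

The optimal values of the two relaxations are denoted by $z_{\mathrm P}$ and $z_{\mathrm F}(C)$.

### 2.3 Comparison of formulations

The known direction is as follows. It is Theorem 1 of [10], combined with the observation that reduced solutions satisfy (8).

**Proposition 1** *For each solution $\bar x$ of $\mathrm F(1)$ there is a solution $x\le\pi(\bar x)$ of $\mathrm P$.*

*Proof:* Assume that the solution is reduced and put $x=\pi(\bar x)$. The flows give (1). Let $j\ne r_n$. If $\bar x^n_{jl}=y^t_{jl}>0$, then $y^t_{lj}=0$, and hence $\bar x^n_{jl}\le\sum_{i\ne l}y^t_{ij}\le\sum_{i\ne l}\bar x^n_{ij}$. So the inequality in (8) holds, and $a^n_d(v)\le\bar x^n(\delta^-_{v_d})$ whenever $v_d\ne r_n$. By (4), (5), and (7), no net enters a terminal of another net. This gives (3). Inequality (2) follows from (7) at nodes other than roots, and from (3), (5), and (7) at roots. □

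Our main result is a converse with the best possible constant. Define

$$\rho_k=2-\frac2k,\qquad C_2=\frac32,\qquad C_k=3-\frac{8}{3k}\quad(k\ge3).$$

**Theorem 1** *Let $k\ge2$.*

*(a) Suppose that every net has at most $k$ terminals, and let $x$ be a solution of $\mathrm P$. Then each net $n$ has a random Steiner tree $S_n$ in $\hat G$, avoiding the terminals of the other nets, such that*

$$\Pr[e\in S_n]\le\rho_kx^n_e\quad\text{for all } e\in E,\qquad\sum_n\Pr[j\in V(S_n)]\le C_k\quad\text{for all nodes } j \text{ of } \hat G.$$

*In particular, $\mathrm F(C_k)$ has a solution that satisfies (8) and $\pi(\bar x)\le\rho_kx$.*

*(b) There is a general routing instance with at most $k$ terminals per net for which $\mathrm P$ is feasible, while $\mathrm F(C)$ is infeasible for every $C<\max\{3/2,\ 3-24/k\}$ and every choice of roots.*

Part (a) provides a convex combination of trees for each net. It therefore remains true if the flow formulation is strengthened by any inequalities valid for the trees of a single net.

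**Corollary 1** *Consider routable general routing instances with unit weights, and fix $C\ge1$.*

*(a) If $C<3/2$, the worst-case ratio $z_{\mathrm F}(C)/z_{\mathrm P}$ is $\Theta(|V|)$. This order is attained with two nets of two terminals each.*

*(b) If $C<3$, there are arbitrarily large instances with $z_{\mathrm F}(C)/z_{\mathrm P}=\Omega(\sqrt{|V|})$.*

*(c) If $C\ge3$, the supremum of $z_{\mathrm F}(C)/z_{\mathrm P}$ is 2. If all nets have two terminals, then $z_{\mathrm F}(C)\le z_{\mathrm P}$ already for $C\ge3/2$.*

Theorem 1(a) is proved in Section 3. Theorem 1(b) and Corollary 1 are proved in Section 4.

## 3 From one layer to two layers

### 3.1 Via capacities

In this subsection we fix one net $T$ with $|T|\le k$, and "terminal" means an element of $T$. Let $x\ge0$ be componentwise minimal subject to (1). Then

$$x_e\le x(\delta(Z)\setminus\{e\})\qquad\text{for all } Z\subseteq V\setminus T,\ e\in\delta(Z).\tag{9}$$

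*Proof:* We may assume $x_e>0$. By minimality, $e\in\delta(W)$ for some $W$ that separates $T$ and has $x(\delta(W))=1$. After complementing $W$ if necessary, $W$ contains the end of $e$ outside $Z$. Then $W\cup Z$ separates $T$ and contains both ends of $e$. Hence $1\le x(\delta(W\cup Z))\le1-x_e+x(\delta(Z)\setminus\{e\})$. □

Define

$$\eta_d(v)=\begin{cases}0&\text{if } k=2\\ \max\{0,\ a_d(v)-\tfrac12\}&\text{if } k\ge3,\end{cases}\qquad\Delta_d(v)=a_d(v)-b_d(v)+2\eta_d(v).$$

We extend $x$ to a vector $\hat x$ on $\hat G$ by giving the via at $v$ the value

$$u(v)=\begin{cases}1&\text{if } v\in T\\ \min_{d\in\{1,2\}}\big(a_{\bar d}(v)+\tfrac12\Delta_d(v)\big)&\text{otherwise.}\end{cases}\tag{10}$$

For $v\notin T$ fix a direction $d(v)$ attaining the minimum, and write $\Delta(v)=\Delta_{d(v)}(v)$. For $v\in T$ choose $d(v)$ arbitrarily. The edges at $v$ whose direction is not $d(v)$ are the *cross edges* of $v$.

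Our aim is to show that $\hat x$ satisfies all Steiner cut inequalities of $\hat G$. The next lemma is the only step that uses planarity.

**Lemma 1** *Let $Y\subset V$ separate $T$, and let $G[Y]$ and $G[V\setminus Y]$ be connected. Let $D\subseteq Y\setminus T$ be a set of nodes each of which has two cross edges in $\delta(Y)$, and let $F$ be the set of these cross edges. Then*

$$x(\delta(Y)\setminus F)+\sum_{v\in D}\Delta(v)\ge1.$$

*Proof:* For $Z\subseteq Y$ put

$$\beta(Z)=x\big(\{e\in\delta(Y)\setminus F\mid e \text{ has an end in } Z\}\big)+\sum_{v\in D\cap Z}\Delta(v).$$

The function $\beta$ is non-negative and additive on disjoint sets. We have to show $\beta(Y)\ge1$.

Let $B$ be the set of edges of $G[Y]$ incident with $D$. A cycle of $G[Y]$ through a node $v\in D$ would pass straight through $v$. The other ends of the two cross edges of $v$ would then lie on different sides of this cycle. This is impossible because $G[V\setminus Y]$ is connected. So all edges of $B$ are bridges of $G[Y]$.

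Call the components of $G[Y]-B$ *pieces*. The pieces and the edges of $B$ form a tree, and each node of $D$ is a piece by itself. Let $B_K$ be the set of edges of $B$ incident with the piece $K$. Then

$$x(\delta(K))=\beta(K)+x(B_K)\qquad\text{if } K\cap D=\emptyset.\tag{11}$$

If $K$ contains no terminal and $e\in B_K$, we claim that

$$x_e\le\beta(K)+x(B_K\setminus\{e\}).$$

For $K\cap D=\emptyset$ this follows from (9) and (11). For $K=\{v\}$ with $v\in D$, let $f$ be the edge opposite to $e$ at $v$. We have $x_e\le\Delta(v)+x_f$, and $f$ is missing, or lies in $B_K$, or lies in $\delta(Y)\setminus F$. This proves the claim. Induction from the leaves of the tree now gives

$$x_e\le\beta(Z)\qquad\text{if } e\in B \text{ and } Z \text{ is a component of } G[Y]-e \text{ without terminals.}\tag{12}$$

At least one piece contains a terminal, and every such piece separates $T$ and is disjoint from $D$.

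*Case 1 – exactly one piece $K$ contains terminals:* Apply (12) to each edge of $B_K$. Together with (1) and (11) this gives $1\le\beta(K)+x(B_K)\le\beta(Y)$.

*Case 2 – several pieces contain terminals:* As $V\setminus Y$ also contains a terminal, $k\ge3$. Take two leaves $K_1,K_2$ of the smallest subtree that contains all pieces with terminals. Let $e_i$ be the edge of this subtree at $K_i$, and let $Z_i$ be the component of $G[Y]-e_i$ containing $K_i$. The other end $w_i$ of $e_i$ belongs to $D$ and is an inner node of the subtree. The sets $Z_1$, $Z_2$, and $\{w_1,w_2\}$ are therefore pairwise disjoint.

Apply (12) to the edges of $B_{K_i}\setminus\{e_i\}$. With (1), (11), and the definition of $\Delta$ for $k\ge3$, we get

$$1\le\beta(Z_i)+x_{e_i}\le\beta(Z_i)+\tfrac12+\tfrac12\Delta(w_i)\qquad(i=1,2).$$

Adding these gives $1\le\beta(Z_1)+\beta(Z_2)+\frac12(\Delta(w_1)+\Delta(w_2))\le\beta(Y)$. The last step is also valid if $w_1=w_2$. □

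**Lemma 2** *Every node set $\hat W$ of $\hat G$ that separates $T$ satisfies $\hat x(\delta(\hat W))\ge1$.*

*Proof:* Call $v\in V$ *split* if its via lies in $\delta(\hat W)$. By (10) we may assume that no terminal is split. Then $W=\{v\in V\mid v_{d(v)}\in\hat W\}$ separates $T$. Choose a terminal in $W$ and one outside $W$, and let $\delta(Y)\subseteq\delta(W)$ be an inclusionwise minimal cut between them. Since $G$ is connected, both $G[Y]$ and $G[V\setminus Y]$ are connected.

Consider an edge $e=vw\in\delta(Y)$ of direction $d$ that is not in $\delta(\hat W)$. The nodes $v_d,w_d$ lie on the same side of $\hat W$, whereas $v_{d(v)},w_{d(w)}$ lie on different sides. So one end of $e$ is split and has $e$ as a cross edge. We charge $e$ to this end.

Each node is charged at most twice. Let $D$ be the set of nodes charged twice, and let $F$ be the set of edges charged to them. Partition $F$ into the edges $F_1$ charged to $D\cap Y$ and the edges $F_2$ charged to $D\setminus Y$. Apply Lemma 1 once to $(Y,\,D\cap Y,\,F_1)$ and once to $(V\setminus Y,\,D\setminus Y,\,F_2)$. The average of the two inequalities is

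$$x(\delta(Y)\setminus F)+\tfrac12x(F)+\tfrac12\sum_{v\in D}\Delta(v)\ge1.\tag{13}$$

We compare the left side with $\hat x(\delta(\hat W))$. An uncharged edge of $\delta(Y)$ belongs to $\delta(\hat W)$. For a node $v$ charged once, the charged edge has value at most $u(v)$. A node $v$ charged twice accounts for half the value of each of its two cross edges and for $\frac12\Delta(v)$. By (10) this is again at most $u(v)$. All charged nodes are split, so the left side of (13) is at most $\hat x(\delta(\hat W))$. □

### 3.2 Random trees

We use the following classical bound, see Goemans and Bertsimas [6]. Appendix A recalls a proof.

**Proposition 2** *Let $H$ be a connected graph with edge lengths $\ell\ge0$ and a terminal set $T$, $2\le|T|\le k$. Let $\hat x\ge0$ satisfy $\hat x(\delta(W))\ge1$ for all $W$ separating $T$. Then a minimum spanning tree on $T$ with respect to shortest path distances has length at most $\rho_k\,\ell^\top\hat x$.*

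A standard separation argument, cf. [2], turns this into a distribution.

**Lemma 3** *For $H$, $T$, and $\hat x$ as in Proposition 2 there is a random Steiner tree $S$ for $T$, all of whose leaves are terminals, such that*

$$\Pr[e\in S]\le\rho_k\hat x_e\quad\text{for all edges } e,\qquad\Pr[j\in V(S)]\le\tfrac12\rho_k\,\hat x(\delta(\{j\}))\quad\text{for all nodes } j\notin T.$$

*Proof:* Consider the convex hull of the incidence vectors of such trees, plus the non-negative orthant. If $\rho_k\hat x$ were not in this polyhedron, there would be $\ell\ge0$ for which every such tree is longer than $\rho_k\ell^\top\hat x$. But the union of the shortest paths in Proposition 2 contains such a tree, a contradiction. This proves the first bound. The second follows because a non-terminal node of $S$ has degree at least two in $S$. □

*Proof of Theorem 1(a):* Decrease each $x^n$ until it is minimal subject to (1). This preserves (2) and (3). Extend $x^n$ to $\hat x^n$ by (10). By Lemma 2 we may apply Lemma 3 in $\hat G$, which yields $S_n$ and the bound on the edges.

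Write $\rho=\rho_k$ and $p_n(j)=\Pr[j\in V(S_n)]$. We bound $\sum_np_n(j)$ for the two copies $j$ of a node $v$, omitting the argument $v$ from $a,b,\eta,\Delta$.

(i) Suppose that $v$ is not a terminal of any net. For either direction $d$, (10) gives

$$\hat x^n(\delta(\{v_d\}))\le a^n_d+b^n_d+a^n_{\bar d}+\tfrac12\Delta^n_d\le2a^n_d+a^n_{\bar d}+\eta^n_d.$$

Hence the excess $\xi_n=p_n(v_d)-\rho\,(a^n_d+\frac12a^n_{\bar d})$ is at most $\frac12\rho\eta^n_d$. By (2),

$$\sum_np_n(v_d)\le\tfrac32\rho+\sum_n\xi_n.$$

For $k=2$ no excess is positive, and we obtain the bound $3/2$. For $k\ge3$, (2) allows at most one net with $\eta^n_d>0$. For this net $a^n_d=\frac12+\eta^n_d$, so $p_n(v_d)\le1$ also gives $\xi_n\le1-\rho a^n_d=\frac1k-\rho\eta^n_d$. Therefore

$$\xi_n\le\tfrac23\cdot\tfrac12\rho\eta^n_d+\tfrac13\big(\tfrac1k-\rho\eta^n_d\big)=\tfrac1{3k},$$

and the sum is at most $\frac32\rho+\frac1{3k}=C_k$.

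(ii) Suppose that $v\in T_n$ has layer $d$. For $m\ne n$, (3) shows that $S_m$ uses no edge of $E$ at $v_d$. Since $v_d$ cannot be a leaf of $S_m$, the tree avoids it. Thus $v_d$ is used by net $n$ only.

If $S_m$ contains $v_{\bar d}$, it consequently contains both edges of direction $\bar d$ at $v$. So $p_m(v_{\bar d})\le\rho a^m_{\bar d}$. If $S_n$ contains $v_{\bar d}$, it contains at least one of these edges. So

$$p_n(v_{\bar d})\le\min\{1,\ 2\rho a^n_{\bar d}\}\le\tfrac12+\rho a^n_{\bar d}.$$

By (2) the total is at most $\frac12+\rho\le\frac32\rho\le C_k$.

Finally, orient $S_n$ away from $r_n$. Let $\bar x^n$ be its expected incidence vector, and let $y^t$ be that of its path from $r_n$ to $t$. Constraints (4), (5), and (8) hold for each tree and hence in expectation. No tree enters a root, a tree enters each of its other nodes once, and a tree using an edge uses its ends. So (6) and (7) hold with $C=C_k$. □

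## 4 Worst-case instances

A *ring* is the cycle through the eight grid points that surround a given grid point, its centre. The centre itself does not belong to the graph. The midpoints of the four sides of a ring will each have one further edge, pointing outwards. The copy of such a midpoint in the layer of its two ring edges is called a *hub*. Thus each ring has a left, a right, a top, and a bottom hub in $\hat G$.

### 4.1 A single ring

Take the ring with centre $(0,0)$ and attach $T_1=\{(\pm2,0)\}$ and $T_2=\{(0,\pm2)\}$ by connectors. This is the familiar example of two crossing demands on a cycle, cf. [12] and the grid inequalities in [9, 10].

Give each net the value 1 on its connectors and $\frac12$ on the ring. This solves $\mathrm P$. In $\hat G$, every path for $T_2$ visits both the top and the bottom hub, and every path for $T_1$ visits at least one of them. Adding (7) for these two hubs gives $3\le2C$. This proves Theorem 1(b) for $k\le16$.

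### 4.2 An array of rings

Let $k>16$. We arrange $k^2$ rings so that each is shared by four nets, and so that almost every net needs about three hubs per ring that it passes.

**The graph.** For $i=1,\dots,k$, let $Q_i$ be the boundary of the rectangle

$$[-2i,\ 7k+7+i]\times[-2i-1,\ 7i],$$

and let $Q'_i$ be its mirror image under exchange of the coordinates. No two sides of these $2k$ rectangles lie on a common line. So different boundaries meet only in proper crossings. Take the union of the boundaries. For $1\le i,j\le k$, delete the crossing point $(7j,7i)$ of $Q_i$ and $Q'_j$ and insert the ring with this centre. We say that this ring lies in row $i$ and column $j$.

**The nets.** Each $Q_i$ gets two nets with $k$ terminals:

$$\{(7j+3,\ 7i+2)\mid0\le j<k\}\qquad\text{and}\qquad\{(7j+4,\ 7i-2)\mid0\le j<k\}.$$

Each of these terminals is joined to the top side of $Q_i$ by a vertical path of length two, its *stub*. The nets and stubs of $Q'_i$ are the mirror images. Comparing coordinates modulo 7 shows that the stubs are pairwise disjoint and meet the rest of the graph only in their attachment points.

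**A solution of $\mathrm P$.** Give each net the value 1 on its stubs, $\frac12$ on the remaining edges of its rectangle, and $\frac14$ on the $k$ rings inserted into its rectangle. Between two terminals of a net we can send half a unit each way around the rectangle, splitting it evenly at every ring. Hence (1) holds. At any node, a direction that is used at all is used by one net with value 1, by two nets with value $\frac12$, or by four nets with value $\frac14$. Hence (2) holds, and (3) follows.

The next statement completes the proof of Theorem 1(b).

**Proposition 3** *If $\mathrm F(C)$ is feasible for this instance, then $C\ge3(k-2)(k-6)/k^2>3-24/k$.*

*Proof:* Deleting the $4k^2$ hubs from $\hat G$ leaves three kinds of components:

- quarters of rings;
- *links* between neighbouring rings, including the stubs attached to them;
- components outside the array.

A component of the first two kinds is adjacent to exactly two hubs. For a set $S$ of hubs, let $U(S)$ consist of $S$ and all quarters and links whose two hubs are in $S$. Every arc entering $U(S)$ ends at a hub.

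In column $j$, assign the *position* $3j-1$ to the left hubs, $3j$ to the top and bottom hubs, and $3j+1$ to the right hubs. Quarters and horizontal links join consecutive positions in one row. Vertical links join equal positions in consecutive rows. Accordingly, each arc into a hub comes from the left (the preceding position), from the right (the next position), from above, or from below. Arcs from outside the array are classified by the side of the array on which they enter.

Fix a net $n$ of $Q_i$ with $4\le i\le k-3$. For $1\le j\le k-1$ and $s\in\{1,2,3\}$ define

$$h(j,s)=\begin{cases}0&\text{if } s=1\\ s-2+2\,(j\bmod2)&\text{if } s\in\{2,3\}.\end{cases}$$

Let $S(j,s)$ be the set of hubs with position in $[3j+2-s,\ 3j+1+s]$ and row in $[i-h(j,s),\ i+h(j,s)]$. Put $U(j,s)=U(S(j,s))$.

The set $U(j,s)$ contains exactly one horizontal link of row $i$, namely the one between columns $j$ and $j+1$. So it contains exactly one terminal of net $n$. This terminal is the root for at most one $j$. For the other pairs $(j,s)$, of which there are at least $3(k-2)$, constraints (4) and (5) show that the arcs entering $U(j,s)$ have total $\bar x^n$-value at least 1.

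No arc enters two of the sets $U(j,s)$:

(i) An arc entering from the left ends at position $3j+2-s$, and this number determines $(j,s)$. The same holds for an arc entering from the right, which ends at position $3j+1+s$.

(ii) An arc entering from above or below ends at some position $3j'$, in row $i+h(j,s)$ or $i-h(j,s)$, respectively. Position $3j'$ occurs in $S(j,s)$ only for $j\in\{j'-1,j'\}$ and $s\in\{2,3\}$. These pairs have different values of $h$.

It follows that

$$\sum_{w\text{ hub}}\bar x^n(\delta^-_w)\ge3(k-2).$$

By symmetry the same holds for the nets of $Q'_i$ with $4\le i\le k-3$. Summing over these $4(k-6)$ nets and using (7) gives $12(k-2)(k-6)\le4k^2C$. □

### 4.3 Routable instances

*Proof of Corollary 1:* (a) Start from the instance of Section 4.1. Extend the connectors of $T_1$ by one edge each, so that $T_1=\{(\pm3,0)\}$. For $q\ge3$ add the path formed by the straight segments through $(-2,0)$, $(-2,q)$, $(2,q)$, $(2,0)$. It has length $2q+4=|V|-13$. The instance is routable, with net 1 on the new path and net 2 on the ring.

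The fractional solution of Section 4.1 gives $z_{\mathrm P}\le14$. In $\mathrm F(C)$, net 2 still sends one unit through both the top and the bottom hub. Net 1 can therefore send at most $2C-2$ units through these hubs, and it sends at least $3-2C$ along the new path. Hence

$$\frac{z_{\mathrm F}(C)}{z_{\mathrm P}}\ge\frac{(3-2C)(|V|-13)}{14}.$$

Conversely, every routable unit weight instance has $z_{\mathrm F}(C)\le|E|\le2|V|$ and $z_{\mathrm P}\ge1$.

(b) Fix $k>16$ with $C<3-24/k$ and take the graph $G$ of Section 4.2. For each $i$ add the two horizontal segments $[3,7k-3]\times\{7i\pm1\}$ and their mirror images. Call the resulting graph $G^+$, and call its edges outside $G$ *new*.

Each net can be routed on the segment through the midpoints of its stubs, together with the last edge of each stub. In the horizontal layer, the nets of the $Q_i$ then use ordinates $\equiv\pm1\pmod 7$, and the nets of the $Q'_i$ use ordinates $\equiv3,4\pmod 7$. The vertical layer is symmetric. Nets of the same family use disjoint sets of grid points. So $G^+$ is routable.

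By Proposition 3, no solution of $\mathrm F(C)$ on $G^+$ vanishes on all new edges. By compactness there is $\varepsilon>0$ such that every solution has total value at least $\varepsilon$ on them.

Now scale $G^+$ by $8q$, so that each edge becomes a straight path of length $8q$. In the middle quarter of the path of each new edge, replace every second edge by a rectangular detour of width 1 and height $q$. These detours are disjoint from each other and meet the rest of the graph only in their ends. The resulting instance is routable and has $\Theta(q^2)$ nodes. The solution of Section 4.2 uses only straight paths and carries over, so $z_{\mathrm P}=O(q)$.

In a reduced solution of $\mathrm F(C)$, each flow is constant along the two-layer path that replaces an edge of $G^+$. The solution thus induces one on $G^+$. The path of a new edge has length at least $2q^2$, and hence $z_{\mathrm F}(C)\ge2\varepsilon q^2$. The ratio is $\Omega(q)=\Omega(\sqrt{|V|})$.

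(c) Both upper bounds follow from Theorem 1(a). For the lower bound we use the classical cycle example. Let $q\ge4$ be even. Attach the $k$ terminals of a single net by connectors, at spacing $q$, to a rectangular cycle of length $kq$. Then $z_{\mathrm P}\le kq/2+k$.

For a terminal $t$ other than the root and $0\le s<q$, take both copies of $t$ and of all cycle nodes within distance $s$ of its attachment point. These $(k-1)q$ sets do not contain the root. Their sets of entering arcs are disjoint and contain no via. So $z_{\mathrm F}(C)\ge(k-1)q$ for every $C$, and the resulting lower bound on the ratio tends to 2 as $k,q\to\infty$. □

With arbitrary weights, an unbounded ratio occurs even in a $3\times3$ switchbox. Restore the centre of the ring in Section 4.1, give its four edges weight $M$, and give all other edges weight 1. The instance is routable and $z_{\mathrm P}\le12$. By the compactness argument in (b), $z_{\mathrm F}(1)\to\infty$ as $M\to\infty$.

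## 5 Conclusion and outlook

For general routing, the advantage of the two-layer flow relaxation over the Manhattan partitioning relaxation amounts to a factor of exactly 3 in capacity. For two-terminal nets the factor is exactly $3/2$. Below these thresholds the ratio of the LP bounds is unbounded, and from the thresholds on it is at most 2 and 1, respectively. A better model of the individual nets cannot raise either threshold. Only inequalities that couple several nets, such as those in [8, 10], could do so.

Two questions remain open. For fixed $k\ge3$ we have only placed the threshold between $\max\{3/2,\,3-24/k\}$ and $3-8/(3k)$. Moreover, the instances of Section 4.2 have holes and interior terminals, so the threshold for switchboxes with large nets may be smaller than 3.

## References

[1] J. Byrka, F. Grandoni, and V. Traub, *The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2*, in Proceedings of FOCS, 2024.

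[2] R. Carr and S. Vempala, *Randomized metarounding*, Random Structures & Algorithms, 20 (2002), pp. 343–352.

[3] S. Chopra and M. R. Rao, *The Steiner tree problem I: Formulations, compositions and extension of facets*, Mathematical Programming, 64 (1994), pp. 209–229.

[4] E. D. Demaine, M. Hajiaghayi, and P. N. Klein, *Node-weighted Steiner tree and group Steiner tree in planar graphs*, ACM Transactions on Algorithms, 10 (2014).

[5] B. Filipecki and M. Van Vyve, *Stronger path-based extended formulation for the Steiner tree problem*, Networks, 75 (2020), pp. 3–17.

[6] M. X. Goemans and D. J. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Mathematical Programming, 60 (1993), pp. 145–166.

[7] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM Journal on Computing, 24 (1995), pp. 296–317.

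[8] M. Grötschel, A. Martin, and R. Weismantel, *Packing Steiner trees: Polyhedral investigations*, Mathematical Programming, 72 (1996), pp. 101–123.

[9] ——, *The Steiner tree packing problem in VLSI design*, Mathematical Programming, 78 (1997), pp. 265–281.

[10] N.-D. Hoàng and T. Koch, *Steiner tree packing revisited*, ZIB-Report, Konrad-Zuse-Zentrum für Informationstechnik Berlin, January 2012.

[11] J. R. Lee, M. Mendel, and M. Moharrami, *A node-capacitated Okamura-Seymour theorem*, arXiv:1209.2744, 2012.

[12] H. Okamura and P. D. Seymour, *Multicommodity flows in planar graphs*, Journal of Combinatorial Theory, Series B, 31 (1981), pp. 75–81.

[13] P. Paschmanns and V. Traub, *The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing*, arXiv:2602.19879, 2026.

[14] R. T. Wong, *A dual ascent approach for Steiner tree problems on a directed graph*, Mathematical Programming, 28 (1984), pp. 271–287.

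## A Proof of the spanning tree bound

The following is the usual moat argument, cf. [7].

*Proof of Proposition 2:* For $\theta\ge0$, join two terminals if their distance is at most $2\theta$. Let $p(\theta)$ be the number of components of the resulting graph on $T$. By Kruskal's algorithm, a minimum spanning tree has length $2\int_0^\infty(p(\theta)-1)\,d\theta$.

For each component, take the set of nodes of $H$ within distance $\theta$ of it. These sets are disjoint, and each of them separates $T$ if $p(\theta)\ge2$.

Let $e$ be an edge whose ends have distances $\alpha\le\alpha'$ from $T$, so that $\alpha'\le\alpha+\ell_e$. For $\theta<\alpha$, the edge leaves none of the sets. For $\alpha\le\theta<\alpha'$ it leaves one. For $\theta\ge\alpha'$ it leaves at most two, and it leaves none once $2\theta\ge\alpha+\ell_e+\alpha'$. The integral of this number over $\theta$ is at most $(\alpha'-\alpha)+(\alpha+\ell_e-\alpha')=\ell_e$. Since $p(\theta)\le k$,

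$$\ell^\top\hat x\ \ge\int_{\{\theta\,\mid\,p(\theta)\ge2\}}p(\theta)\,d\theta\ \ge\ \frac{k}{k-1}\int_0^\infty(p(\theta)-1)\,d\theta.$$

Multiplying by $\rho_k$ gives the claim. □
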